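# Pick the Domains, Then the Mixture: Tight Bounds on the Number of Domains in Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-based data selection splits a pool into ranked domains once, and afterwards chooses only how many samples to take from each. We ask how many domains this requires when the partition and rankings may be chosen freely, but must then serve every budget and every weighting of $K$ tasks. For monotone submodular tasks, a greedy *draft* builds one domain per task and loses a factor $O(\sqrt K)$ at every budget $m\ge\sqrt K$. No polynomial number of domains improves this order. To come within $1-\epsilon$ of the best subset, the necessary and sufficient number $T$ of domains satisfies $\log T=\Theta(\epsilon^{-(K+1)/2}\log(1/\epsilon))$, up to factors $e^{O(K)}$ and independently of the pool size. The upper bound allows arbitrary pairwise complementarity. The lower bound uses only pairwise redundancy. The exponential cost comes from requiring disjoint domains: with overlap, polynomially many in $1/\epsilon$ suffice for fixed $K$.

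## 1 Introduction

If the domains of a data pool could be drawn in the best possible way, would picking the mixture be as good as picking the samples? Mixture-then-Select (Zhang, Wang and Li, 2026) partitions the pool, chooses a count for each domain, and takes that many top-ranked samples. One calibration is meant to be reused as budgets and task priorities change. The method's guarantee is an additive gap of order $mv_{\max}$, where $m$ is the budget and $v_{\max}$ is the largest singleton value. Its constants depend on a partition that is given in advance, and the choice of that partition is left open.

For one known budget and weighting, two domains suffice: the optimal subset and its complement. Reuse makes the problem hard. Optimal subsets for different budgets and weightings overlap, while each sample receives only one domain and one rank.

We determine what this restriction costs. A moderate guarantee needs few domains, but near-optimality needs very many. For fixed $K$, the best worst-case relative loss with $T$ domains is

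$$
\Theta\!\left(\Big(\frac{\log\log T}{\log T}\Big)^{2/(K+1)}\right).
$$

We make three contributions. **(i) Framework.** We treat the partition and its rankings as the object to be optimized, which separates the limits of mixtures from errors in estimating them. **(ii) Methodology.** We give a polynomial-time construction of $K$ domains with the optimal factor $\Theta(\sqrt K)$. **(iii) Limits.** We prove matching bounds on the number of domains needed for near-optimality, and quantify how overlap reduces it.

## 2 Related work

**Table 1.** Comparison with the closest guarantees, for fixed $K$ in the rows involving $\epsilon$.

| Direction | All budgets | All weights | Stored object | Guarantee |
|---|---|---|---|---|
| Incremental submodular maximization | ✓ | ✗ | one ranking | factor in $[1.25,1.373]$ |
| Regret sets and portfolios | ✗ | ✓ | $O(\epsilon^{-(K-1)/2})$ solutions | $1-\epsilon$ |
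| Mixture-then-Select | ✓ | ✓ | a given partition | gap $O(mv_{\max})$, depending on the partition |
| Theorems 1 and 2 | $m\ge\sqrt K$ | ✓ | $K$ disjoint rankings | factor $\Theta(\sqrt K)$ |
| Theorem 3 | ✓ | ✓ | $2^{\Theta(\epsilon^{-(K+1)/2}\log(1/\epsilon))}$ disjoint rankings | $1-\epsilon$ |

**Data mixtures.** DoReMi (Xie et al., 2023) and RegMix (Liu et al., 2025) optimize proportions over given domains. Xu et al. (2026) study domain granularity empirically. The tightness examples of Zhang, Wang and Li (2026) fix the partition. Our lower bounds hold for every partition and every ranking.

**Incremental maximization and portfolios.** The case $K=T=1$ is incremental maximization (Bernstein et al., 2022), from which we borrow geometric budget scales. The bounds in Table 1 are due to Bienkowski et al. (2026). We know of no earlier bound on how the factor approaches one with several disjoint rankings.

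Regret sets and portfolios store a few solutions that serve all weightings (Agarwal et al., 2017; Soma and Yoshida, 2017; Gupta et al., 2025). There a factor $\sqrt K$ follows from John's theorem (see Barvinok, 2014). Portfolio solutions may overlap freely and concern one budget, so these results do not give ranked partitions.

**Proof techniques.** The draft uses the logarithmic potential of proportional fairness (see Fain et al., 2018). Its division into heavy and light tasks resembles the sketching argument of Badanidiyuru et al. (2012). Theorem 2 uses the polynomial designs of Nisan and Wigderson (1994).

Our near-optimal partition refines a family of sets, as in weak regularity (Frieze and Kannan, 1999), where exponentially many parts are also necessary (Conlon and Fox, 2012). The matching lower bound uses the noisy hypercube of Khot et al. (2007) and the theorem of Friedgut, Kalai and Naor (2002).

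## 3 Domain design

We define the problem (Section 3.1), give the draft (Section 3.2), and state the guarantees (Section 3.3). All proofs are in Appendix A. Logarithms are to base two.

### 3.1 Ranked domains and mixtures

**The selection problem.** A pool $\mathcal D$ has $N$ samples. Tasks have monotone utilities $u_1,\dots,u_K:2^{\mathcal D}\to\mathbb R_{\ge0}$ with $u_t(\emptyset)=0$. Write $u(j\mid S)=u(S\cup\{j\})-u(S)$. A *query* consists of a probability vector $w\in\mathbb R^K$ and a budget $1\le m\le N$. Put

$$
u_w=\sum_t w_tu_t,\qquad \mathrm{OPT}(w,m)=\max_{|S|=m}u_w(S).
$$

**Designs.** A *design* is a collection of $T$ ranked lists $C_1,\dots,C_T$, called domains, that cover $\mathcal D$. It has *overlap* $d$ if each sample lies in at most $d$ lists. A design with overlap one is a *ranked partition*.

A mixture $\mathbf n=(n_1,\dots,n_T)$ selects the union $S(\mathbf n)$ of the first $n_r$ samples of each $C_r$. Define

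$$
\mathrm{MIX}(w,m)=\max_{|S(\mathbf n)|\le m}u_w(S(\mathbf n)).
$$

By monotonicity, the maximum is attained at size exactly $m$. This is Mixture-then-Select with a perfect first stage, so lower bounds apply to every mixture predictor. A design is *$\epsilon$-optimal* if $\mathrm{MIX}\ge(1-\epsilon)\mathrm{OPT}$ for all queries.

**Utility classes.** A utility is *pairwise* if

$$
u(S)=\sum_{j\in S}v_j+\sum_{\{i,j\}\subseteq S}\varphi_{ij}.
$$

It is then submodular exactly when all $\varphi_{ij}\le0$. Call a monotone utility *regular* if

$$
\sum_{j\in S}\bigl(u(S)-u(S\setminus\{j\})\bigr)\le2u(S)\quad\text{for all }S. \tag{1}
$$

Monotone submodular utilities are regular, even with constant one. Every monotone pairwise utility is regular, since the left side equals $2u(S)-\sum_{j\in S}v_j$. Nonnegative combinations of regular utilities are regular.

### 3.2 The draft algorithm

Each domain alternates between two kinds of picks. A *specialist* pick serves the domain's own task. A *generalist* pick maximizes the total relative improvement over all tasks.

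Let $\theta_t=\max_j u_t(\{j\})$. A submodular task with $\theta_t=0$ is identically zero and can be dropped.

> **Algorithm 1: Draft**
>
> Start with empty lists $C_1,\dots,C_K$ and $G=\emptyset$. Repeat the following round, stopping as soon as every sample is placed.
>
> 1. For $t=1,\dots,K$, append to $C_t$ an unplaced sample $j$ maximizing $u_t(j\mid C_t)$.
> 2. For $t=1,\dots,K$, append to $C_t$ an unplaced sample $j$ maximizing
> $$\sum_{s=1}^K\frac{u_s(j\mid G)}{\theta_s+u_s(G)},$$
> and add $j$ to $G$.

The algorithm uses $O(KN^2)$ utility evaluations. It sees neither the weights nor the budget.

### 3.3 Approximation guarantees

**Theorem 1 (One domain per task).** *For monotone submodular tasks, Algorithm 1 returns a ranked partition such that, for every query,*

$$
\mathrm{OPT}(w,m)\le\Bigl(33\sqrt K+\frac{75K}{m}\Bigr)\mathrm{MIX}(w,m).
$$

*A mixture attaining this bound up to a further factor $e/(e-1)$ can be found with $O(K^2)$ evaluations of $u_w$.*

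Polynomially many domains do not improve the order, even if they overlap.

**Theorem 2 (Matching lower bound).** *Let $K\ge4$, $T\ge1$ and $m\ge\sqrt K$. There are $K$ coverage utilities, with all singleton values equal to one, such that every design with $T$ domains has a weighting $w$ with*

$$
\mathrm{OPT}(w,m)\ge\frac{\sqrt K}{6+8\log_KT}\,\mathrm{MIX}(w,m).
$$

Our main result concerns near-optimal designs. Write

$$
Q(a)=(a/\epsilon)^{(K+1)/2}\log(1/\epsilon).
$$

**Theorem 3 (Number of domains).** *There are absolute constants $c_1,c_2,\epsilon_0>0$ such that the following hold for all $K\ge1$ and $0<\epsilon\le\epsilon_0$.*

*(a) Any $K$ regular utilities admit an $\epsilon$-optimal ranked partition with $\log T\le Q(c_2)$.*

*(b) There are $K$ monotone submodular pairwise utilities, with singleton values that do not depend on the task, for which every $\epsilon$-optimal ranked partition has $\log T\ge Q(c_1)$.*

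Thus a single task already requires $(1/\epsilon)^{\Theta(1/\epsilon)}$ domains. At a fixed small $\epsilon$, the requirement is doubly exponential in $K$. Overlap changes this picture.

**Theorem 4 (Overlapping domains).** *There are absolute constants $c_3,c_4>0$ such that, for the same range of $K,\epsilon$ and every $d\ge1$:*

*(a) Any $K$ regular utilities admit an $\epsilon$-optimal design with overlap $d$ and $T\le8d\,2^{Q(c_4)/d}$.*

*(b) On the instance of Theorem 3(b), every such design satisfies $d\log(102dT)\ge Q(c_3)$.*

Taking $d=\lceil Q(c_4)\rceil$ gives $T=O(Q(c_4))$, an exponential saving over partitions. Finally, we express the obstruction in the additive units used for Mixture-then-Select.

**Corollary 5 (Additive gap).** *There is an absolute $c>0$ such that, for all $K,T\ge1$, some instance of the kind in Theorem 3(b) has the following property. Every ranked partition into $T$ domains has a query with*

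$$
\mathrm{OPT}(w,m)-\mathrm{MIX}(w,m)\ge c\,(\log 2T)^{-2/(K+1)}\,m\,v_{\max}.
$$

## 4 Analysis of mechanism

**A domain label is a short code.** For fixed $K$, near-optimal selection must distinguish about $\epsilon^{-(K-1)/2}$ weightings and $1/\epsilon$ budgets per doubling of the budget. A sample remains relevant over about $\log(1/\epsilon)$ doublings. The product counts the membership decisions that its label may have to encode. Our lower bound makes these decisions independent, while a label holds only $\log T$ bits.

**Re-ranking by singleton values does not help.** Additive utilities are solved exactly by re-sorting samples whenever the weights change. In our hard instances, the weighted singleton values do not depend on $w$. Re-sorting with a fixed tie-breaking rule therefore produces one of the designs already covered. For $K=1$, the lower bound covers every ranking rule that does not see the budget.

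**The obstruction lies inside the pairwise model.** The instances of Theorem 3(b) have no complementarity and no higher-order terms. Monotonicity bounds their absolute row sums, so the interaction matrix has operator norm at most $v_{\max}$.

**Scope.** These are worst-case results for monotone utilities and weighted averages, and we report no experiments. The near-optimal designs are existence results, and their hard instances necessarily have large pools. We have not optimized the constants.

## 5 Conclusion

For submodular tasks, one well-chosen domain per task is as good, up to a constant factor in the worst case, as any polynomial number. Approaching sample-level selection requires exponentially many disjoint domains, and overlap removes that exponential. The best factor with fewer than $K$ domains remains open.

### Reproducibility statement

Appendix A proves all the results. Apart from textbook facts, it uses one theorem on polytope approximation and one hypercontractive inequality. Both are stated where they are needed.

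## Appendix A: Theory and proofs

Constants hidden by $O(\cdot)$ are absolute. Sections A.4 to A.6 share their notation. Other auxiliary symbols are local to their section.

### A.1 Proof of Theorem 1 (one domain per task)

**Lemma 6.** *The score $s_n$ of the $n$-th generalist pick is at most $6K/n$.*

*Proof.* Let $G_n$ consist of the first $n$ generalist picks. Put $Y_{n,t}=\theta_t+u_t(G_n)$ and $z_{n,t}=Y_{n,t}-Y_{n-1,t}$. Then

$$
s_n=\sum_t\frac{z_{n,t}}{Y_{n-1,t}},\qquad 0\le z_{n,t}\le\theta_t\le Y_{n-1,t}.
$$

If $i>r$, the $i$-th pick was available at pick $r+1$, with marginals at least as large. Hence

$$
s_i\le\sum_t z_{i,t}/Y_{r,t}\le s_{r+1}.
$$

Use $x\le\log(1+x)$ on $[0,1]$, followed by concavity of the logarithm. For $r<n$,

$$
(n-r)s_n\le\sum_{i=r+1}^n s_i\le\sum_t\log\frac{Y_{n,t}}{Y_{r,t}}\le K\log\Bigl(1+\frac{(n-r)s_{r+1}}K\Bigr).
$$

For $n\le2$, the claim follows from $s_n\le K$. For $n\ge3$, take $r=\lfloor n/2\rfloor$, so that $n/2\le n-r\le r+1<n$. Induction gives $s_n\le(2\log7)K/n<6K/n$. ∎

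**Budget one.** After the first $K$ specialist picks, each $\theta_t$ is attained by the first sample of some list. Thus $w_t\theta_t\le\mathrm{MIX}(w,1)$ for each $t$, and $\mathrm{OPT}(w,1)\le K\,\mathrm{MIX}(w,1)$.

**Candidate mixtures.** Let $m\ge2$. Fix an integer $1\le h\le m/2$ and put $k=\lfloor m/(2h)\rfloor$. Let $A_t$ be the contents of $C_t$ after $h$ rounds, or at termination if that occurs earlier. Put

$$
P=\bigcup_tA_t,\qquad V=\max_{|J|\le k}u_w\Bigl(\bigcup_{t\in J}A_t\Bigr).
$$

Since $|A_t|\le2h$, we have $V\le\mathrm{MIX}(w,m)$. The function of $J$ being maximized is monotone submodular. Averaging over index sets gives $u_w(P)\le\max\{1,K/k\}V$.

**Unplaced samples.** Let $j\notin P$. Each of the $h$ specialist picks in $A_t$ gained at least $u_t(j\mid P)$. Also $\theta_t+u_t(G_n)\le2u_t(P)$ for $n\le Kh$. Applying Lemma 6 with $n=Kh$ gives the second of the bounds

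$$
u_t(j\mid P)\le\frac{u_t(A_t)}h,\qquad \sum_t\frac{u_t(j\mid P)}{u_t(P)}\le\frac{12}h.
$$

**Heavy and light tasks.** Let $|S|=m$ and $x_t=\sum_{j\in S\setminus P}u_t(j\mid P)$. Then $u_t(S)\le u_t(P)+x_t$. Since $m/h<2(k+1)$,

$$
x_t\le2(k+1)u_t(A_t),\qquad \sum_t\frac{x_t}{u_t(P)}<24(k+1).
$$

The set $Z=\{t:x_t>24u_t(P)\}$ therefore has at most $k$ elements, so $\sum_{t\in Z}w_tu_t(A_t)\le V$. It follows that

$$
u_w(S)\le25u_w(P)+2(k+1)V\le\bigl(25\max\{1,K/k\}+2k+2\bigr)V.
$$

**Choice of depth.** Put $q=\lceil\sqrt K\rceil\le2\sqrt K$. If $m\ge2q$, take $h=\lfloor m/(2q)\rfloor$. Then $q\le k<2q$, and the factor is at most $33\sqrt K$. Otherwise take $h=1$. Then $m/3\le k<q$, and the factor is at most $29\sqrt K+75K/m$.

Greedy selection of $J$ achieves $(1-1/e)V$ with $O(K^2)$ evaluations (Nemhauser et al., 1978). For $m=1$, try the first sample of each list. ∎

### A.2 Proof of Theorem 2 (matching lower bound)

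Choose a prime $q\in[\sqrt K/2,\sqrt K]$ and put $r=\lceil\log_qT\rceil$. Since $q^4\ge K$, we have $r\le1+4\log_KT$. It suffices to prove the factor $q/(r+2)$. This is trivial if $r\ge q$, so assume $r<q$.

Identify $q^2$ of the tasks with $\mathbb F_q^2$. For each of the $q^{r+1}$ polynomials of degree at most $r$, create $m$ samples. Each sample *serves* the $q$ tasks on the graph of its polynomial.

Let $u_t(S)$ be the number of samples in $S$ serving $t$, plus one if $S$ contains a sample that does not serve $t$. This is a coverage function with all singleton values one.

A mixture of size at most $m$ uses only the first $m$ samples of each list, which are at most $Tm$ samples in all. Some polynomial $p$ has at most $Tm/q^{r+1}\le m/q$ samples among them.

Let $w$ be uniform on the graph of $p$. Then $\mathrm{OPT}(w,m)\ge m$. Any other graph meets this one in at most $r$ points, so

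$$
\mathrm{MIX}(w,m)\le\frac mq+\frac{rm}q+1\le\frac{(r+2)m}q.\qquad∎
$$

### A.3 Proof of Theorems 3(a) and 4(a) (upper bounds)

We use the following theorem of Naszódi, Nazarov and Ryabogin (2017). If a convex body $B\subset\mathbb R^k$ has its centroid at the origin and $0<\eta<1/2$, then some polytope $P$ with at most $e^{O(k)}\eta^{-(k-1)/2}$ vertices satisfies $(1-\eta)B\subseteq P\subseteq B$.

Set $\eta=\epsilon/7$.

**Step 1 (a portfolio for each budget).** Fix $b\le N$. Apply the theorem to

$$
B=\operatorname{conv}\{(\pm u_1(S),\dots,\pm u_K(S)):|S|=b\},
$$

after deleting coordinates that vanish identically. If none remain, any single set will serve. The maximum of $w\cdot x$ over $B$ is $\mathrm{OPT}(w,b)$.

By Carathéodory's theorem, each vertex of $P$ is a convex combination of at most $K+1$ generating points. We obtain a family $\mathcal F_b$ of at most $M=e^{O(K)}\eta^{-(K-1)/2}$ sets of size $b$. For every $w$, some $F\in\mathcal F_b$ has $u_w(F)\ge(1-\eta)\mathrm{OPT}(w,b)$.

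**Step 2 (a grid of budgets).** Define $b_0=1$ and $b_{i+1}=b_i+\lfloor\eta b_i\rfloor+1$, so that $b_{i+1}>(1+\eta)b_i$. Given $m$, take the largest $i$ with $b_{i+1}-1\le m$, and write $b=b_i$. Then

$$
b+\lfloor\eta b\rfloor\le m,\qquad m-b\le\eta b_i+\eta b_{i+1}\le3\eta m.
$$

By (1), deleting a suitable sample from a set of size $s\ge2$ retains a fraction $1-2/s$ of its utility. If $b<m$, repeated deletion gives

$$
\frac{b(b-1)}{m(m-1)}\ge1-\frac{2(m-b)}m
$$

as the retained fraction. Thus, in all cases, $\mathrm{OPT}(w,b)\ge(1-6\eta)\mathrm{OPT}(w,m)$. It remains to realize a superset of each $F\in\mathcal F_b$ as a mixture, using at most $\eta b$ extra samples.

**Step 3 (epochs).** Let $R=2M/\eta^2$. *Epoch* $e\ge0$ consists of the portfolio sets at grid budgets in $[R^e,R^{e+1})$. Each epoch contains at most

$$
J=\bigl\lfloor M(1+2\eta^{-1}\ln R)\bigr\rfloor
$$

sets. Number them within each epoch. Since $\ln R=O(K\log(1/\eta))$, we have $2J\le Q(c_4)$ for an absolute $c_4$.

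A sample is *born* in the first epoch containing a set to which it belongs. Summing a geometric series, the number born in epochs at most $e-2$ is at most

$$
2MR^{e-1}/\eta=\eta R^e. \tag{2}
$$

**Step 4 (domains and ranks).** Split $\{1,\dots,J\}$ into $d$ groups of size at most $\lceil J/d\rceil$. Each group defines one ranked partition.

Label a sample born in epoch $e$ by the parity of $e$ and by its membership bits in the sets of epochs $e$ and $e+1$ whose numbers lie in the group. Samples with the same label form a domain, ranked by increasing birth epoch. Append samples that are never born to the end of any domain. The $d$ partitions together have at most

$$
2d\,4^{\lceil J/d\rceil}\le8d\,2^{Q(c_4)/d}
$$

domains.

Let $F\in\mathcal F_b$ belong to epoch $e$, and use the partition whose group contains its number. Let $F^+$ consist of $F$ and all samples born by epoch $e-2$. By (2), $|F^+|\le b+\lfloor\eta b\rfloor$.

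No sample born after epoch $e$ belongs to $F^+$. Within a domain, at most one of $e-1$ and $e$ occurs as a birth epoch. For samples born in that epoch, the common label determines membership in $F$. Hence $F^+$ meets every domain of this partition in a prefix.

By monotonicity, $\mathrm{MIX}\ge(1-\eta)(1-6\eta)\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}$. This proves Theorem 4(a). Taking $d=1$ and enlarging the constant proves Theorem 3(a). ∎

### A.4 Tightness construction

Let $\kappa>0$ be a sufficiently small absolute constant, and assume $\epsilon\le\kappa/30$. Let $1/\gamma$ be the largest multiple of 15 not exceeding $\kappa/\epsilon$. Fix an integer $L$ with $1\le L\le\log_{16}(1/\gamma)$. Then

$$
\epsilon\le\kappa\gamma,\qquad \gamma\le\min\{2\epsilon/\kappa,\,1/30\},\qquad \epsilon\,16^L\le\kappa.
$$

**Lemma 7 (Separated weightings).** *There is a finite set $\mathcal X$ with $|\mathcal X|\ge(18\gamma)^{-(K-1)/2}$, together with probability vectors $w^\xi$ and vectors $\rho^\xi\in[1/4,1/2]^K$ for $\xi\in\mathcal X$, such that*

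$$
w^\xi\cdot\rho^\xi\ge w^\xi\cdot\rho^{\xi'}+\gamma/12\qquad(\xi'\ne\xi).
$$

*Proof.* For $K=1$, use a single point. Otherwise put $k=K-1$, and take a maximal $\sqrt{\gamma k}$-separated set $\mathcal X\subset[0,1]^k$. Balls of that radius around $\mathcal X$ cover the cube. Each has volume at most $(2\pi e\gamma)^{k/2}$, which gives the size bound.

Set $w_t^\xi=\xi_t/k$ for $t\le k$, and give task $K$ the remaining weight. With $\xi_K=0$, use the quadratic scoring rule

$$
\rho^\xi_t=\frac13+\frac{2\xi_t-\|\xi\|^2/k}{12}.
$$

Then $w^\xi\cdot\rho^{\xi'}=\frac13+(\|\xi\|^2-\|\xi-\xi'\|^2)/(12k)$. ∎

Let $I=\mathcal X\times\{1/3,\,1/3+\gamma,\dots,2/5\}$. Write its elements as $i=(\xi_i,\mu_i)$ and put $\rho_{t,i}=\rho_t^{\xi_i}$. We have

$$
|I|\ge(18\gamma)^{-(K+1)/2}. \tag{3}
$$

**The pool.** Choose $n\ge1/\epsilon$ divisible by $2^{L|I|}$ and by $\gamma^{-|I|}$. The pool consists of disjoint blocks $A,B_1,\dots,B_L$. Expectations on a block use the uniform measure.

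- Block $B_\ell$ has $n_\ell=8^\ell n$ samples. They carry independent bits $X_i$ of mean $\mu_i$, for $i\in I$. Put $\chi_i=(X_i-\mu_i)/\sqrt{\mu_i(1-\mu_i)}$, so that $\chi_i^2\le2$.
- Block $A$ has $n$ samples. A sample $a$ carries signs $a_{\ell,i}\in\{\pm1\}$, for $\ell\le L$ and $i\in I$. Every sign vector occurs equally often. Match the samples into *twins* with opposite sign vectors.

For $b,b'\in B_\ell$ and $a\in A$, define

$$
W_t(b,b')=\prod_{i\in I}\bigl(1-\rho_{t,i}\chi_i(b)\chi_i(b')\bigr),\qquad
V_\ell(a,b)=\prod_{i\in I}\bigl(1-\tfrac12a_{\ell,i}\chi_i(b)\bigr).
$$

Both kernels are nonnegative and have mean one in either argument. Also $W_t(b,b)\le1$.

**The utilities.** Put $\tau=4^{-L-1}/L$. The singleton value is $1+\tau L$ on $A$ and $4^{-\ell}$ on $B_\ell$, for every task. The nonzero interactions for task $t$ are:

| Pair | Interaction |
|---|---|
| twins in $A$ | $-1$ |
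| distinct $b,b'\in B_\ell$ | $-4^{-\ell}W_t(b,b')/(4n_\ell)$ |
| $a\in A$ and $b\in B_\ell$ | $-\tau V_\ell(a,b)/n_\ell$ |

A sample of $B_\ell$ loses at most $4^{-\ell}/4+\tau8^{-\ell}$ through interactions. A sample of $A$ loses at most $\tau L=4^{-L}/4$ through interactions outside $A$. Hence, at every set and for every weighting, the marginal gain of adding a sample is

$$
\begin{cases}
\text{in }[4^{-\ell}/2,\ 4^{-\ell}]&\text{for a sample of }B_\ell,\\
\text{at least }1&\text{for a sample of }A\text{ whose twin is absent},\\
\text{in }[0,\ 4^{-L}/4]&\text{for a sample of }A\text{ whose twin is present}.
\end{cases} \tag{4}
$$

The utilities are therefore monotone. They are pairwise and submodular by construction.

**The queries.** Query $(\ell,i)$ uses

$$
w=w^{\xi_i},\qquad m=\frac n2+\sum_{\ell'<\ell}n_{\ell'}+\mu_in_\ell.
$$

We will show that its near-optimal sets reveal the half $H_{\ell,i}=\{a\in A:a_{\ell,i}=1\}$.

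### A.5 Stability of near-optimal subsets

We need a biased form of the Friedgut–Kalai–Naor theorem (see also Jendrej et al., 2015), and include a short proof.

It uses hypercontractivity (O'Donnell, 2014, Chapter 10). If $p$ is a multilinear polynomial of degree at most two in independent bits, each taking both values with probability at least $1/3$, then $\|p\|_4=O(\|p\|_2)$.

**Lemma 8.** *Let $f:B_\ell\to\{0,1\}$ have mean $\mu\in[1/3,2/5]$. Write*

$$
f=\mu+\lambda+h,\qquad \lambda=\sum_k\alpha_k\chi_k,\qquad \alpha_k=\mathbb E[f\chi_k].
$$

*If $\delta=\|h\|_2^2\le1/45$, then $\|f-\mu-\alpha_k\chi_k\|_2^2=O(\delta)$ for some $k$.*

*Proof.* Order $I$ and put $q=\sum_{k<k'}\alpha_k\alpha_{k'}\chi_k\chi_{k'}$. Since $f^2=f$,

$$
(\mu+\lambda)^2-(\mu+\lambda)=h(1-f-\mu-\lambda).
$$

Take the inner product with $q$. The left side gives $2\|q\|_2^2$, because $q$ is orthogonal to every function of one bit. Since $|1-f-\mu|\le1$ and $\|\lambda\|_2\le1$,

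$$
2\|q\|_2^2\le\|h\|_2\bigl(\|q\|_2+\|\lambda\|_4\|q\|_4\bigr)=O(\|h\|_2\|q\|_2).
$$

Thus $\|q\|_2^2=O(\delta)$. Put $s=\sum_k\alpha_k^2=\mu(1-\mu)-\delta\ge1/5$. Then

$$
2\|q\|_2^2=s^2-\sum_k\alpha_k^4\ge s\bigl(s-\max_k\alpha_k^2\bigr).
$$

So $s-\max_k\alpha_k^2=O(\delta)$, and orthogonality finishes the proof. ∎

**Proposition 9 (Stability).** *For query $(\ell,i)$, every set $S$ of size $m$ with $u_w(S)\ge(1-\epsilon)\mathrm{OPT}(w,m)$ satisfies*

$$
|(S\cap A)\,\triangle\,H_{\ell,i}|\le n/25.
$$

*Proof.* Write $\mu=\mu_i$ and $\sigma^2=\mu(1-\mu)$.

**Step 1 (fixing the block counts).** Call a set of size $m$ *tidy* if it contains exactly one sample from each twin pair, all blocks before $B_\ell$, and nothing from blocks after $B_\ell$.

A *hole* is an untouched twin pair or a missing sample from an earlier block. An *extra* is the second sample of a fully selected twin pair or a selected sample from a later block. Counting gives

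$$
|S\cap B_\ell|=\mu n_\ell+\#\text{holes}-\#\text{extras}.
$$

By (4), filling a hole gains at least $2\cdot4^{-\ell}$, and removing an extra loses at most $4^{-\ell}/4$.

If both exist, swap an extra for a hole. If only holes exist, remove a sample of $B_\ell$ and fill a hole. If only extras exist, replace one by a sample of $B_\ell$. The counting identity makes these swaps possible. Each gains at least $4^{-\ell}/4$ and reduces the number of holes plus extras.

It follows that the optimum is tidy. Summing its singleton values gives $\mathrm{OPT}\le2^{\ell+1}n$. Therefore $S$ becomes a tidy set $S'$ after at most $8\epsilon8^\ell n\le8\kappa n$ swaps, and

$$
u_w(S')\ge u_w(S),\qquad |S\triangle S'|\le16\kappa n. \tag{5}
$$

**Step 2 (Fourier expansion).** For a tidy set, let $f$ and $g$ be its indicators on $B_\ell$ and $A$. Their means are $\mu$ and $1/2$. For $J\subseteq I$, put

$$
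\hat f(J)=\mathbb E\Bigl[f\prod_{k\in J}\chi_k\Bigr],\qquad
\hat g(J)=\mathbb E\Bigl[g\prod_{k\in J}a_{\ell,k}\Bigr],\qquad
\bar\rho_J=\sum_tw_t\prod_{k\in J}\rho_{t,k}.
$$

Define

$$
\mathcal E(f)=\sum_J(-1)^{|J|}\bar\rho_J\hat f(J)^2,\qquad
\Gamma(f,g)=-\sum_{J\ne\emptyset}(-\tfrac12)^{|J|}\hat f(J)\hat g(J).
$$

Expanding the two kernels shows that the utility of a tidy set is

$$
\text{constant}-\frac{2^\ell n}8\,\mathcal E(f)+\tau n\,\Gamma(f,g)+\text{error}. \tag{6}
$$

The error lies in $[0,1]$ and accounts for the omitted diagonal of $W_t$. Interactions between $A$ and the earlier blocks are constant because the kernels have mean one.

By Cauchy–Schwarz and Bessel's inequality, any real function $f'$ on $B_\ell$ satisfies

$$
|\Gamma(f',g)|\le\tfrac14\|f'-\mathbb Ef'\|_2. \tag{7}
$$

In particular $\Gamma(f,g)\le\sigma/4$. Equality holds for the tidy *reference set* with $f=X_i$ and $g=\mathbf 1_{H_{\ell,i}}$.

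Decompose $f$ as in Lemma 8, and abbreviate $\bar\rho_{\{k\}}$ to $\bar\rho_k$. Terms of even degree in $\mathcal E(f)$ are nonnegative. Terms of degree at least three have $\bar\rho_J\le1/8$. Also $\bar\rho_i\ge1/4$ and

$$
\mathcal E(X_i)=\mu^2-\bar\rho_i\sigma^2,\qquad \sigma^2=\sum_k\alpha_k^2+\|h\|_2^2.
$$

Bessel's inequality now gives

$$
\mathcal E(f)-\mathcal E(X_i)\ge\sum_k(\bar\rho_i-\bar\rho_k)\alpha_k^2+\tfrac18\|h\|_2^2. \tag{8}
$$

Every term on the right is nonnegative by Lemma 7.

From now on, $f$ and $g$ describe $S'$. Compare $S'$ with the reference set in (6). Near-optimality and $n\ge1/\epsilon$ give

$$
\frac{2^\ell n}8\bigl(\mathcal E(f)-\mathcal E(X_i)\bigr)+\tau n\Bigl(\frac\sigma4-\Gamma(f,g)\Bigr)\le3\epsilon2^\ell n.
$$

Both summands are nonnegative, and $2^\ell/\tau\le4\cdot16^L$. Hence

$$
\mathcal E(f)-\mathcal E(X_i)\le24\epsilon,\qquad \frac\sigma4-\Gamma(f,g)\le12\kappa. \tag{9}
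$$

**Step 3 (the query identifies one bit).** By (8) and (9), $\|h\|_2^2\le192\epsilon$. Lemma 8 gives an index $k$ with

$$
\|f-\mu-\alpha_k\chi_k\|_2^2=O(\epsilon).
$$

For small $\kappa$, this implies $\alpha_k^2\ge1/5$. Then (8) gives $\bar\rho_i-\bar\rho_k\le120\epsilon<\gamma/12$. By Lemma 7, $\xi_k=\xi_i$.

Round $\mu+\alpha_k\chi_k$ to the nearest value in $\{0,1\}$, obtaining a function $\psi$ of $X_k$. Wherever $f\ne\psi$, the approximation error is at least $1/2$. Therefore $\Pr[f\ne\psi]=O(\epsilon)<\gamma$ for small $\kappa$.

The mean of $\psi$ is one of $0,\mu_k,1-\mu_k,1$, and it differs from $\mu$ by less than $\gamma$. Both $\mu$ and $\mu_k$ lie on a grid of spacing $\gamma$ in $[1/3,2/5]$. This forces $\psi=X_k$ and $\mu_k=\mu$. Hence $k=i$ and $\|f-X_i\|_2=O(\sqrt\epsilon)$.

**Step 4 (reading the bit in $A$).** Put $p=|(S'\cap A)\triangle H_{\ell,i}|/n$. Then $\hat g(\{i\})=1/2-p$, so $\Gamma(X_i,g)=\sigma/4-\sigma p/2$. By (7) and (9),

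$$
\frac{\sigma p}2\le12\kappa+\tfrac14\|f-X_i\|_2=12\kappa+O(\sqrt\epsilon).
$$

For small $\kappa$, both $p\le1/50$ and $16\kappa\le1/50$. Together with (5), this proves the proposition. ∎

### A.6 Proof of Theorems 3(b) and 4(b), and of Corollary 5

Suppose a design with $T$ domains and overlap $d$ achieves $(1-\epsilon)\mathrm{OPT}$ on all $L|I|$ queries of Section A.4.

**Step 1 (ranks carry little information).** In each list, cut the subsequence of samples from $A$ into consecutive bins of size $s=\lceil n/(100T)\rceil$, allowing a shorter last bin. There are at most $T+dn/s\le101dT$ bins.

Let $Z(a)$ be the set of bins containing $a$. This signature takes at most $(102dT)^d$ values. Each prefix cuts at most one bin. Thus any mixture differs on $A$ from a union of bins in at most $T(s-1)\le n/100$ samples.

**Step 2 (signatures predict all signs).** Choose $a\in A$ uniformly. By Proposition 9 and Step 1, each sign $a_{\ell,i}$ can be predicted from $Z(a)$ with error at most $1/25+1/100=1/20$.

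The binary entropy of $1/20$ is less than $1/2$. By Fano's inequality, each sign has conditional entropy at most $1/2$ given $Z$. The signs are independent and uniform, so subadditivity of conditional entropy gives

$$
d\log(102dT)\ge H(Z)\ge L|I|-\sum_{\ell,i}H(a_{\ell,i}\mid Z)\ge\frac{L|I|}2. \tag{10}
$$

**The theorems.** Take $L=\lfloor\log_{16}(1/\gamma)\rfloor=\Omega(\log(1/\epsilon))$. By (3) and $\gamma\le2\epsilon/\kappa$, the right side of (10) is at least $Q(c_3)$ for an absolute $c_3>0$. This proves Theorem 4(b).

For $d=1$, choose $\epsilon_0$ small enough that $Q(c_3)\ge14$ for all $K$ and all $\epsilon\le\epsilon_0$. Then $\log T\ge Q(c_3)-7\ge Q(c_3/2)$, which proves Theorem 3(b). ∎

**The corollary.** Take $L=d=1$ and $\epsilon=c'(\log2T)^{-2/(K+1)}$, where $c'$ is a sufficiently small absolute constant. By (3), inequality (10) fails. Every ranked partition therefore has one of the constructed queries with $\mathrm{OPT}-\mathrm{MIX}>\epsilon\,\mathrm{OPT}$.

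By (4), a tidy set has utility at least $m/8$. Since $v_{\max}\le2$, the gap is at least $\epsilon\,m\,v_{\max}/16$. ∎
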